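# A Short Proof of the Sketching Bound for Regression Trees in Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kutzkov, Niepert and Ahmed showed that the mean squared error at a node of a regression tree can be approximated after one pass over a stream, using $O(\frac{1}{\alpha\varepsilon^2}\log\frac1\delta)$ space per feature value, where $\alpha$ is the Jaccard similarity of the node's conditions. Their proof combines a similarity estimator with a distinct-elements algorithm. We show that the second component is unnecessary. With exact counters added to the sketch, the theorem follows from a symmetry argument and the Chernoff bound for a binomial variable. The same lemma gives their guarantees for the median and the least absolute deviation.**

## I. Introduction

A regression tree is grown by comparing the loss of many candidate nodes. When the data arrives as a stream, the candidates become known only after the examples have been discarded. Kutzkov, Niepert and Ahmed [1] proposed to keep a small sketch for every feature value and to estimate the loss of a node by combining sketches. Their main result [1, Theorem 1] bounds the space needed for the mean squared error. This paper gives a simpler proof of it.

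**Previous work.** The examples at a node form an intersection of sets, and the task is to estimate its weight. The proof in [1] multiplies an estimate of the Jaccard similarity by an estimate of the weight of the union. The first comes from min-wise hashing [2]. The second is imported from Bar-Yossef et al. [3] and requires another sketch, a second-moment analysis and a median of independent copies.

Other known estimators could be substituted. With the exponential ranks of Cohen [4], one sketch supplies both factors, as in the work of Lemiesz [5]. The union is still estimated, so a gamma variable must be analyzed along with a binomial one. The estimators of Cohen and Kaplan [6] rest on rank conditioning and a covariance computation, after which the confidence must be amplified. Threshold sampling has a short analysis but no hard bound on the sketch size, and its fixed-size counterpart takes more work; see Daliri et al. [7]. Ta and Vu [8] give nearly optimal bounds for a different problem, that of splitting on one numeric feature.

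The closest earlier work is that of Chen et al. [9], [10] on selectivity estimation. They calibrate min-hash frequencies by the known size of one of the sets. The ratio estimator below is a weighted form of that idea, and we do not claim it as new. Ertl [11] also uses known sizes in estimators for two sets.

**Our Contribution.** We observe that the size needed for this calibration is available exactly in the setting of [1], because every disjunction is a *disjoint* union. This removes cardinality estimation from the proof. What remains is one lemma about two binomial counts, and the only result cited in the proof of the main theorem is Chernoff's bound. The error, confidence and worst-case space bounds are those of [1], for any number of disjunctions of any size.

We also derive Theorems 2 and 3 of [1] from the lemma. A separate short argument shows that the union can be removed from the space bound as well.

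**Organization of the paper.** Section II fixes notation, Section III explains the idea and Section IV gives the algorithm. Section V contains the whole proof of the main theorem. Sections VI–VIII treat the least absolute deviation, implementation and the stronger space bound. Section IX concludes.

## II. Preliminaries

**Problem definition.** Each example $e$ in a stream $\mathcal S$ has exactly one value for every feature, and a target weight $w(e)\in\mathbb N$. Examples at different stream positions are distinct. Let $\mathcal S_x$ be the set of examples with feature value $x$.

A *profile* is a conjunction $V_1\wedge\dots\wedge V_t$, where each $V_j$ is a disjunction of values of a single feature. Identifying the profile with the examples that satisfy it, we write
$$A_j=\bigcup_{x\in V_j}\mathcal S_x,\qquad P=\bigcap_{j=1}^t A_j,\qquad U=\bigcup_{j=1}^t A_j .$$
The root of a tree is described by one disjunction listing all values of a feature. The profile is arbitrary and fixed, but the algorithm learns it only after the stream has ended.

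**Example.** For parcel deliveries with target *delay*, a profile might be (city = Oslo $\vee$ Bergen) $\wedge$ (carrier = rail). No parcel has two cities, so $|A_1|$ is the Oslo count plus the Bergen count. The counts do not determine $|U|$, since a parcel can go to Oslo by rail.

**Notation.** For a set $B$ of examples and $\ell\in\{0,1,2\}$, let $\|B\|_\ell=\sum_{e\in B}w(e)^\ell$, with $\|B\|_0=|B|$. Put
$$\mu=\frac{\|P\|_1}{\|P\|_0},\qquad Q=\frac{\|P\|_2}{\|P\|_0},\qquad MSE(P)=\frac1{|P|}\sum_{e\in P}(w(e)-\mu)^2=Q-\mu^2 .$$

As in [1], the sketch is sized for a similarity parameter $\alpha>0$, and the guarantee concerns profiles with
$$\|P\|_\ell\ \ge\ \alpha\|U\|_\ell\ >\ 0. \tag{1}$$
In particular, $\alpha$ may be $\min_\ell\|P\|_\ell/\|U\|_\ell$. Space is the number of stored values; Section VII bounds their length in bits.

Throughout, $0<\varepsilon\le1$, $0<\delta\le 1/2$ and
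$$\eta=\frac{\varepsilon}{16},\qquad \rho=\frac{1+\eta}{1-\eta},\qquad s=\Big\lceil\frac{3}{\alpha\eta^2}\ln\frac{12}{\delta}\Big\rceil .$$

## III. Overview

**Motivation.** Min-wise sketches give random samples from $U$, and so they measure weights only relative to $\|U\|_\ell$. The three normalizations $\|U\|_0$, $\|U\|_1$ and $\|U\|_2$ do not cancel in the mean squared error. This is why they are estimated in [1].

**Main ideas.** Any set of known weight between $P$ and $U$ can fix the scale, provided we can recognize its samples. The set $A_1$ qualifies. We count how often a sample falls in $P$ and how often it falls in $A_1$. In the quotient of the two counts, $\|U\|_\ell$ cancels. Since $A_1\supseteq P$, a sample large enough for the first count is large enough for the second.

## IV. Proposed Solution

For each $\ell$ we run $s$ independent *rounds*. In every round, an arriving example $e$ draws $w(e)^\ell$ independent uniform numbers from $(0,1)$, called its *tickets*. Every feature value remembers the smallest ticket drawn by its examples in each round. Up to this point the sketch is the $k$-mins sketch of [1]. We add the counters $c_\ell[x]=\|\mathcal S_x\|_\ell$.

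Figure 1 gives the algorithm. Counters start at $0$, minima start at $\infty$, and $\min\emptyset=\infty$. A quotient with denominator zero is read as $0$.

---

**UPDATE**$(e)$. For $\ell=0,1,2$:

1. For each feature value $x$ of $e$, add $w(e)^\ell$ to $c_\ell[x]$.
2. For $r=1,\dots,s$, let $u$ be the smallest of $w(e)^\ell$ fresh tickets. Set $m_{\ell,r}[x]\leftarrow\min(m_{\ell,r}[x],u)$ for each feature value $x$ of $e$.

**ESTIMATE**$(V_1\wedge\dots\wedge V_t,\ \ell)$.

1. In each round $r$, compute $M_j=\min_{x\in V_j}m_{\ell,r}[x]$ for $j=1,\dots,t$.
2. Let $N_\ell$ be the number of rounds with $M_1=\dots=M_t$.
3. Let $D_\ell$ be the number of rounds with $M_1=\min_jM_j$.
4. Return $\displaystyle\tilde p_\ell=\frac{N_\ell}{D_\ell}\sum_{x\in V_1}c_\ell[x]$.

Fig. 1. Estimating $\|P\|_\ell$ from counters and minima.

---

## V. Mean Squared Error

We use one standard fact.

*Fact 1 (Chernoff bound [12, Ch. 4]):* If $X$ is binomial with mean $\lambda$ and $0<\gamma\le1$, then $\Pr[|X-\lambda|\ge\gamma\lambda]\le2\exp(-\gamma^2\lambda/3)$.

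*Lemma 1:* Suppose (1) holds for $\ell$. With probability at least $1-\delta/3$,
$$\rho^{-1}\le\frac{\tilde p_\ell}{\|P\|_\ell}\le\rho\qquad\text{and}\qquad N_\ell\ge\frac{\alpha s}2 .$$

*Proof:* Fix a round. Its tickets are almost surely distinct. Call the example holding the smallest ticket in $U$ the *winner*. Since $M_j$ is the smallest ticket in $A_j$, the winner lies in $A_j$ exactly when $M_j=\min_iM_i$. Hence $N_\ell$ counts the rounds with winner in $P$, and $D_\ell$ counts those with winner in $A_1$.

Each of the $\|U\|_\ell$ tickets in $U$ is equally likely to be the smallest. So $N_\ell$ and $D_\ell$ are binomial, with means
$$s\,\frac{\|P\|_\ell}{\|U\|_\ell}\qquad\text{and}\qquad s\,\frac{\|A_1\|_\ell}{\|U\|_\ell}.$$
Both means are at least $\alpha s$, because $P\subseteq A_1$. By Fact 1 and a union bound, both counts are within a factor $1\pm\eta$ of their means, except with probability $4\exp(-\eta^2\alpha s/3)\le\delta/3$.

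In that case $N_\ell\ge\alpha s/2$, and $N_\ell/D_\ell$ is within a factor $\rho$ of $\|P\|_\ell/\|A_1\|_\ell$. Finally, the sets $\mathcal S_x$ with $x\in V_1$ are disjoint, so $\sum_{x\in V_1}c_\ell[x]=\|A_1\|_\ell$. □

*Theorem 1 ([1, Theorem 1]):* The algorithm makes one pass and stores $3(s+1)=O(\frac1{\alpha\varepsilon^2}\log\frac1\delta)$ numbers per feature value. Let $P$ be any profile satisfying (1) for $\ell=0,1,2$, and put $\tilde\mu=\tilde p_1/\tilde p_0$ and $\tilde Q=\tilde p_2/\tilde p_0$. With probability at least $1-\delta$,
$$\big|(\tilde Q-\tilde\mu^2)-MSE(P)\big|\le2\varepsilon\,\frac{\|P\|_2}{\|P\|_0}.$$

*Proof:* With probability at least $1-\delta$, the conclusion of Lemma 1 holds for all three $\ell$. Then $\tilde Q/Q$ and $\tilde\mu^2/\mu^2$ lie in $[\rho^{-4},\rho^4]$. This interval is contained in $[1-\varepsilon,1+\varepsilon]$, since
$$\rho^{-4}\ge(1-2\eta)^4\ge1-\frac\varepsilon2\ge\frac1{1+\varepsilon}. \tag{2}$$
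The error is therefore at most $\varepsilon Q+\varepsilon\mu^2$. As $Q-\mu^2=MSE(P)\ge0$, this is at most $2\varepsilon Q$. □

Footnote 1 of [1] also bounds the estimated similarity when the true one is below $\alpha$. That guarantee is retained. The estimate is $N_\ell/s$, and $N_\ell$ is then dominated by a binomial variable with mean $\alpha s$. By Fact 1, $N_\ell/s<(1+\varepsilon)\alpha$ with probability at least $1-\delta$.

## VI. Least Absolute Deviation

Let $F(z)$ be the fraction of examples in $P$ with weight at most $z$, and $F(z^-)$ the fraction with weight below $z$.

**Definition.** A weight $c$ is an *$\varepsilon$-median* if $F(c^-)\le\frac12+\varepsilon$ and $F(c)\ge\frac12-\varepsilon$.

Up to rounding of positions, this is the positional approximation used in [1]. The median $med(P)$ is a $0$-median. Let $L(c)$ be the average of $|w(e)-c|$ over $P$, so that $LAD(P)=L(med(P))$.

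For $w,c\ge0$ we have $|w-c|=w+\int_0^c(2\cdot\mathbf 1[w\le z]-1)\,dz$. Averaging over $P$ gives
$$L(c)=\mu+\int_0^c(2F(z)-1)\,dz. \tag{3}$$

With each $m_{0,r}[x]$ we now store the weight of the example holding that ticket. The rounds counted by $N_0$ then reveal the weights of their winners. Let $\tilde F$ be the empirical distribution function of these weights and $\tilde m$ their lower median. Define
$$\tilde L=\tilde\mu+\int_0^{\tilde m}(2\tilde F(z)-1)\,dz .$$
If $N_0=0$, set $\tilde m=\tilde L=0$.

*Fact 2 (Dvoretzky–Kiefer–Wolfowitz inequality [13]):* If $\tilde F$ is the empirical distribution function of $n$ independent samples from any distribution function $F$, then $\Pr[\sup_z|\tilde F(z)-F(z)|>\eta]\le2\exp(-2n\eta^2)$.

*Theorem 2:* If (1) holds for $\ell=0$, then $\tilde m$ is an $\varepsilon$-median with probability at least $1-\delta/2$. If (1) also holds for $\ell=1$, then with probability at least $1-\delta$ we have in addition that $\tilde L$ is within $2\varepsilon\mu$ of both $L(\tilde m)$ and $LAD(P)$.

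*Proof:* Given the set of rounds counted by $N_0$, their winners are independent and uniform in $P$. By Lemma 1 and Fact 2, $\sup|\tilde F-F|\le\eta$ except with probability $\delta/3+2\exp(-\alpha s\eta^2)\le\delta/2$. Then $\tilde m$ is an $\eta$-median, which proves the first claim.

Now also apply Lemma 1 for $\ell=1$. By (2), $|\tilde\mu-\mu|\le\varepsilon\mu$. Every $\eta$-median $c$ satisfies $c\le3\mu$, because at least a third of the weights are at least $c$. Thus $\tilde m$ and $med(P)$ lie in $[0,3\mu]$, and (3) yields
$$|\tilde L-L(\tilde m)|\le\varepsilon\mu+6\eta\mu .$$
Strictly between two $\eta$-medians we have $|2F-1|\le2\eta$, so (3) also yields $|L(\tilde m)-LAD(P)|\le6\eta\mu$. The claim follows from $12\eta\le\varepsilon$. □

This covers Theorems 2 and 3 of [1]. The latter assumes similarity at least $\alpha$ separately on the two sides of the median. Adding those two inequalities gives (1).

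## VII. Processing Time and Precision

**Drawing tickets.** The minimum of $q\ge1$ uniform numbers is distributed as $1-u^{1/q}$ for a single uniform $u$, a standard device in weighted sampling [14]. With real arithmetic, an example with $d$ features is thus processed in $O(ds)$ operations, whatever its weight. We neither use nor reprove the data structure for tabulation hashing in [1, Theorem 4].

**Finite precision.** Let $T$ be an upper bound on $\max_\ell\|\mathcal S\|_\ell$, and truncate the tickets to $b=\lceil\log_2(3sT^2/\delta)\rceil$ bits. The probability that some round contains two equal tickets is at most $3sT^2\,2^{-b}\le\delta$. The algorithm only compares tickets, so otherwise its output is unchanged. After halving $\delta$, words of $O(\log(sT/\delta))$ bits suffice. No hash function is stored, since an example's tickets are needed only when it arrives.

**Min-wise hash functions.** Lemma 1 uses only the distribution of the winner and the independence of the rounds. The tickets may therefore be values of independent, injective, $\eta$-minwise hash functions on consecutive integers, as in [1]. Each binomial mean then changes by a factor $1\pm\eta$, which affects only the constants in Theorem 1.

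## VIII. Bottom-$k$ Sketches

This section is not needed for Theorem 1. It shows that, with a little more work, the counters allow $U$ to be replaced by the heaviest disjunction. This can reduce the space bound by a factor approaching $t$.

Bounds in terms of the largest set appear in [15], [16], and the estimator below is a form of threshold sampling [7]. The step we add is to ignore disjunctions whose sketches overflow, which avoids a union bound over all $t$ of them.

*Theorem 3:* Suppose $\|P\|_\ell\ge\beta\max_j\|A_j\|_\ell>0$ for $\ell=0,1,2$. Then the error and confidence of Theorem 1 can be achieved with $O(\frac1{\beta\varepsilon^2}\log\frac1\delta)$ numbers per feature value.

*Proof:* Fix $\ell$ and use a single round. Each feature value keeps its counter and its $k=\lceil\frac{12}{\beta\eta^2}\ln\frac{42}\delta\rceil$ smallest tickets. From these we obtain $W=\max_j\|A_j\|_\ell$ and the $k$ smallest tickets of each $A_j$. If $W\le k$, all tickets in $U$ are known and we compute $\|P\|_\ell$ exactly.

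Otherwise let $\tau=k/(2W)$. Call a ticket *small* if it is at most $\tau$, and call $A_j$ *crowded* if it has at least $k$ small tickets. The sketches show which sets are crowded and list all small tickets of the others. The number of small tickets in $A_j$ is dominated by a binomial variable with mean $k/2$. By Fact 1, $A_j$ is crowded with probability at most $2\exp(-k/6)$.

Let $N$ be the number of small tickets common to all uncrowded sets, with $N=0$ if all sets are crowded. We return $N/\tau$.

If $A_1$ is uncrowded, $N$ counts all small tickets of $P$, and any other ticket it counts belongs to $A_1\setminus P$. For each ticket of $A_1\setminus P$, fix one $A_j$ that does not contain it. The ticket is counted only if it is small and this $A_j$ is crowded, and these two events are independent. Hence $N$ equals the number of small tickets in $P$, except with probability
$$(1+\tau W)\cdot2\exp(-k/6)=(k+2)\exp(-k/6)\le12\exp(-k/12).$$

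The number of small tickets in $P$ is binomial with mean $\tau\|P\|_\ell\ge\beta k/2$. By Fact 1, $N/\tau$ is within a factor $1\pm\eta$ of $\|P\|_\ell$, with total failure probability at most $14\exp(-\beta\eta^2k/12)\le\delta/3$. The proof of Theorem 1 now applies unchanged. □

## IX. Conclusions and Future Directions

The loss guarantees of [1] do not require a distinct-elements algorithm. Counters give the weight of one disjunction exactly, and a quotient of two binomial counts gives the fraction of that weight which satisfies the whole profile. As in [1], the error is proportional to the second moment $Q$. It would be useful to know under which assumptions sketches of similar size give an error proportional to $MSE(P)$ itself.
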